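# Stable Ordering-based Causal Discovery via Discrete Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal order of categorical variables can be found by repeatedly removing the variable whose singleton conditional is most random. Vo et al. justify this procedure when the scores are exact and a randomness measure $\phi$ never decreases along an edge. We extend their theorem to every discrete Bayesian network and to inexact scores. The procedure may then remove non-leaves, but it inverts only edges whose strength lies below an explicit threshold. The threshold is governed by one constant $\kappa(\phi)\in[1,\infty]$ and vanishes in the original setting. This constant is optimal for all algorithms: under the original conditions, orienting the edges of a fixed small strength in a sparse network on $d$ nodes has minimax sample complexity $N$ with $N^{1/d}\to\kappa(\phi)$. Consequently, up to an affine change, Shannon entropy is the only randomness measure for which polynomially many samples suffice.

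## 1 Introduction

Many methods for learning a directed acyclic graph (DAG) from observational data first find a topological order and then prune edges. The order is often built by detecting a leaf, deleting it, and repeating [5, 7]. Vo, Le, Zhao, Bonilla and Phung [1] brought this approach to categorical data. Their leaf criterion is the expected randomness of a variable given all the others.

Correctness proofs for such procedures rely on one invariant: the remaining variables contain all of their own parents. A single wrong removal destroys it. One very weak edge together with a very small estimation error can cause such a removal, and so can a slight failure of the assumptions. From that point on, the existing theorems say nothing, even about strong edges. Robustness is observed experimentally in [1]. In a related linear setting, Shah et al. [4] point to the propagation of early errors and leave its analysis open.

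This paper asks: **once the search makes a mistake, how much of the causal order survives?** The answer depends sharply on the randomness measure.

**Contributions.**

- We prove a guarantee for the order search of [1] on arbitrary discrete networks with inexact scores (Theorem 1). It contains the leaf identification theorem of [1] and the discrete form of the later criterion of Tao et al. [2].
- For every randomness measure, without smoothness assumptions, we determine the exact exponential rate of the minimax sample complexity (Theorem 2).
- For Shannon entropy, we show that $\tilde O(d^2/w^2)$ samples orient all edges of strength at least $w$, however weak the other edges are. The exponent of $d$ is optimal (Theorem 3).

Proofs are in Appendix A, and further related work is in Appendix B.

## 2 Preliminaries

**Notation.** The variables $X_1,\dots,X_d$ take values in $[n]=\{1,\dots,n\}$, with $n\ge2$. Zero probabilities are allowed, so unequal cardinalities are covered. We write $S-i$ for $S\setminus\{i\}$, $H(i\mid S)$ for the Shannon entropy of $X_i$ given $X_S$, and $I(i;T\mid S)=H(i\mid S)-H(i\mid S\cup T)$. Logarithms are natural, and $H_2$ is the binary entropy function.

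### 2.1 Structural Causal Model

We assume an acyclic model with independent noises and graph $\mathbf G$, so that $p(x)=\prod_i p(x_i\mid x_{\mathrm{pa}_i})$. The sets $\mathrm{pa}_i$, $\mathrm{an}_i$ and $\mathrm{de}_i$ of parents, ancestors and descendants exclude $i$. A set is *ancestral* if it contains the parents of its members. Given any order of the nodes, $\mathrm{pr}_i$ is the set of nodes before $i$. The order *inverts* an edge $i\to j$ if $j\in\mathrm{pr}_i$.

### 2.2 Discrete Scores and Randomness

The discrete score of Lyu [8] consists of the reciprocals of the singleton conditionals $p(x_i\mid x_{-i})$. As in [1], a *randomness measure* is a continuous, symmetric, strictly concave function $\phi$ on the probability simplex. Put

$$\phi(i\mid S)=\mathbb E\big[\phi\big(p(X_i\mid X_S)\big)\big],\qquad h_i=\phi(i\mid \mathrm{pa}_i).$$

Jensen's inequality and the Markov property give two facts, which also apply to $H$.

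- **(F1)** If $S\subseteq T\not\ni i$, then $\phi(i\mid S)\ge\phi(i\mid T)$, with equality if and only if $I(i;T\mid S)=0$.
- **(F2)** If $S$ contains no descendant of $i$, then $\phi(i\mid S)\ge h_i$. If $S\supseteq\mathrm{pa}_i$, then $\phi(i\mid S)\le h_i$.

## 3 Learning Causal Orders from the Score

We first review the known guarantees. The search procedure of [1], with its estimation error $\varepsilon\ge0$ made explicit, is as follows.

> **Algorithm 1 (order search).** Start with $S=[d]$ and an empty list. While $S\neq\emptyset$:
> 1. Obtain estimates $V_i$ with $|V_i-\phi(i\mid S-i)|\le\varepsilon$ for all $i\in S$.
> 2. Remove any maximizer of $V_i$ from $S$ and put it at the front of the list.

The analysis in [1] uses three conditions.

**Condition 1 (Non-degeneracy).** The distribution $p$ is strictly positive.

**Condition 2 (Strict Markov blanket gain).** Every non-leaf $i$ has $I(i;[d]-i\mid\mathrm{pa}_i)>0$.

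**Condition 3 (Non-decreasing randomness).** Every edge $i\to j$ has $h_i\le h_j$.

Under these conditions, Theorem 1 of [1] shows that every maximizer of $\phi(i\mid[d]-i)$ is a leaf. It is printed as an equivalence, but only this direction holds, and only this direction is needed. For example, two independent variables of different randomness are both leaves, and just one is a maximizer.

Tao et al. [2] analyze the same search with differential entropy in additive noise models. They allow decreases, provided that in every ancestral set each non-leaf scores below each leaf. Gao and Aragam [3] work from the roots with Shannon entropy. Their sample bounds depend on the smallest of a family of information gaps.

| | Gao–Aragam [3] | Vo et al. [1] | Tao et al. [2] | This paper |
|---|---|---|---|---|
| Any randomness measure | ✗ | ✓ | ✗ | ✓ |
| Randomness may decrease | ✓ | ✗ | ✓ | ✓ |
| Inexact estimates | below the smallest gap | ✗ | ✗ | ✓ |
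| Guarantee after a wrong selection | ✗ | ✗ | ✗ | ✓ |

*Table 1: Guarantees for ordering by conditional randomness.*

## 4 Stable Causal Discovery via Discrete Scores

A guarantee that tolerates mistakes needs a way to measure them.

**Definition 1 (Edge strength).** The strength of an edge $i\to j$ is $w_{ij}=I(j;i\mid\mathrm{an}_j-i)$.

Under Condition 1, $w_{ij}>0$ exactly when the table $p(x_j\mid x_{\mathrm{pa}_j})$ depends on $x_i$. Faithfulness plays no role.

**Definition 2 (Distortion).** The distortion of $\phi$ is $\kappa=b/a$, where

$$a=\sup\{c\ge0:\phi-cH\text{ is concave}\},\qquad b=\inf\{c\ge0:cH-\phi\text{ is concave}\}.$$

We set $\kappa=\infty$ if $a=0$ or $b=\infty$.

Concavity is preserved under limits. So when $\kappa<\infty$, Jensen's inequality gives

$$a\,I(i;T\mid S)\le\phi(i\mid S)-\phi(i\mid T)\le b\,I(i;T\mid S)\qquad(S\subseteq T\not\ni i).\tag{1}$$

In particular $\kappa\ge1$. If $\kappa=1$, then $\phi-aH$ is affine and symmetric, hence constant. Thus $\kappa=1$ characterizes Shannon entropy up to an affine change.

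Comparing Hessians shows that the Gini index $1-\sum_k p_k^2$ has $a=0$ and $b=1$. Likewise $H+c\cdot\mathrm{Gini}$ has $\kappa=1+c$ for $c\geq0$. Every value in $[1,\infty]$ therefore occurs.

### 4.1 Identification of Causal Order

A decrease of randomness is harmless if strong edges carry enough information to offset it. To express this, fix any set $\mathbf E^\circ$ of edges, possibly empty. It is used only in the analysis.

For $v\in\mathrm{de}_u$, let $D_{uv}$ consist of $u$, $v$ and their ancestors along edges of $\mathbf E^\circ$. Call the pair $(u,v)$ *compensated* if

$$\phi(u\mid D_{uv}-u)+2\varepsilon<h_v.$$

Let $\gamma_u$ be the largest uncompensated decrease below $u$:

$$\gamma_u=\max\big(\{0\}\cup\{h_u-h_v: v\in\mathrm{de}_u,\ (u,v)\text{ is not compensated}\}\big).$$

With $\ell(u,j)$ the number of edges on a longest directed path from $u$ to $j$, define

$$B_j=\frac1a\sum_{u\in\mathrm{an}_j}\kappa^{\ell(u,j)-1}\,(\gamma_u+2\varepsilon).\tag{2}$$

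If $\kappa=\infty$, we read (2) as $0$ when all its factors $\gamma_u+2\varepsilon$ vanish, and as $\infty$ otherwise.

**Theorem 1.** *Let $p$ factorize over any DAG $\mathbf G$, and let $\phi$ be any randomness measure. Let $\mathbf E^\circ$ be empty, or more generally any edge set whose members $i\to j$ satisfy $w_{ij}>B_j$. Then every run of Algorithm 1 places $i$ before $j$ for every edge $i\to j$ of $\mathbf G$ with $w_{ij}>B_j$.*

With $\mathbf E^\circ=\emptyset$, the theorem assumes none of Conditions 1–3. The proof replaces the usual invariant by a potential that measures how much information the order leaks into an ancestral set. Apart from newly introduced errors, each layer of the graph multiplies this potential by at most $\kappa$.

**Sharpness.** For Shannon entropy under Condition 3, the threshold is $B_j=2\varepsilon|\mathrm{an}_j|$. There is a chain on which a run inverts every edge and $w_{ij}=B_j$ throughout (Appendix A.3). For any other $\phi$, the base $\kappa$ in (2) cannot be lowered (Appendix A.2).

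**Tables bounded away from zero.** The proof uses (1) only for sets $S$ containing no descendant of $i$. Any constants valid for those sets may replace $a$ and $b$. Suppose all table entries are at least $\alpha$, so that the same holds for $q=p(X_i\mid x_S)$. Then $\alpha\,\mathrm{KL}(q'\|q)\le\|q'-q\|_2^2\le\mathrm{KL}(q'\|q)$ for all $q'$, by the $\chi^2$ bound and Pinsker's inequality. For the Gini index, Theorem 1 therefore holds on such networks with $a=\alpha$ and $\kappa=1/\alpha$.

### 4.2 Connection to Exact Identifiability

Taking $\mathbf E^\circ$ to be empty, or to contain all edges, gives the two parts of the following corollary.

**Corollary 1.** *Let $\varepsilon=0$, and let $\phi$ be any randomness measure.*

*(a) If $h_u\le h_v$ for all $u\in\mathrm{an}_j$ and $v\in\mathrm{de}_u$, then no edge into $j$ of positive strength is inverted.*

*(b) If all edges have positive strength and*

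$$\phi\big(u\mid(\mathrm{an}_v\cup\{v\})-u\big)<h_v\quad\text{for all }v\text{ and all }u\in\mathrm{an}_v,\tag{3}$$

*then the output is a topological order.*

Part (a) implies the theorem of [1]. Indeed, any maximizer $l$ can be placed last. Under Conditions 1 and 3, part (a) then shows that no table of a child of $l$ depends on $x_l$. Hence $p(x_l\mid x_{-l})=p(x_l\mid x_{\mathrm{pa}_l})$, and Condition 2 makes $l$ a leaf. Part (a) also applies when violations elsewhere cause the very first removal to be wrong.

The assumption of [2], transcribed to discrete variables, implies (3). Moreover, (3) is necessary for the criterion to select only leaves in every ancestral set, because $v$ is the only leaf of $\mathrm{an}_v\cup\{v\}$.

## 5 Sample Complexity of the Causal Order

The exponential growth in (2) could be a defect of the greedy search. We show that no method avoids it.

Fix $n$, $k$ and $\phi$. Consider all networks on $[n]^d$ that have in-degree at most $k$ and satisfy Conditions 1–3. Let $N_\phi(d,w)$ be the least number of i.i.d. samples with which some estimator, on every such network, returns with probability at least $2/3$ an order inverting no edge of strength at least $w$.

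**Theorem 2.** *Let $n\ge2$ and $k\ge3$, and let $\phi$ be any randomness measure. There is $w_0>0$ such that, for every fixed $w\in(0,w_0]$,*

$$\lim_{d\to\infty}N_\phi(d,w)^{1/d}=\kappa(\phi).$$

Thus every measure other than Shannon entropy requires exponentially many samples, even for binary variables and an edge of constant strength. For the Gini index, the growth is faster than any exponential.

The cause is an asymmetry. Mutual information is symmetric, whereas for any other $\phi$ an edge can reduce randomness more at one end than at the other. These ratios multiply along a path. The direction of a strong edge can then be decided by an exponentially small effect at the ends of the path.

For the remaining measure, we determine the polynomial exponent.

**Theorem 3.** *Let $\phi=H$.*

*(a) For $d\ge2$ and $0<w\le1$,*

$$N_H(d,w)\le C_{n,k}\,\frac{d^2}{w^2}\,\log d\,\log^2\frac{3d}{w}.$$

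*For fixed $n$ and $k$, a polynomial-time estimator attains this bound.*

*(b) For every integer $r\ge1$ there are $n$, $k$ and $c>0$ such that $N_H(d,w)\ge c\,d^{\,2-2/(r+1)}/w^2$ for all large $d$ and all $0<w\le1/(8r+8)$.*

## 6 Limitations and Conclusion

With exact scores, all randomness measures identify the causal order. With estimated scores they behave very differently, and $\kappa$ measures the difference exactly.

Our lower bounds are worst-case statements and use networks that contain very weak edges. Switching to Shannon entropy helps only if monotonicity holds, at least approximately, for that measure. The upper bound in Theorem 2 uses exhaustive search. Theorem 3(b) rules out an exponent below two that is valid for all $n$ and $k$, but it does not settle the exponent for binary networks. Finally, Theorem 1 concerns leaf removal and does not subsume root-based conditions such as that of [3].

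## A Proofs

### A.1 Proof for Theorem 1

Fix any order of the nodes, not necessarily topological. Define $\delta_i=\phi(i\mid\mathrm{pr}_i)-h_i$ and

$$W(A)=H(X_A)-\sum_{i\in A}H(i\mid\mathrm{pr}_i)=\sum_{i\in A}\big[H(i\mid\mathrm{pr}_i\cap A)-H(i\mid\mathrm{pr}_i)\big].\tag{4}$$

The second equality is the chain rule. Every bracket is nonnegative, and $W(\emptyset)=W([d])=0$.

**Lemma 1 (One layer).** *Let $A$ be ancestral. Let $\Lambda$ be disjoint from $A$, with $\mathrm{pa}_j\subseteq A$ for all $j\in\Lambda$. Put $A'=A\cup\Lambda$, and let $\tau_j\ge0$ for $j\in\Lambda$.*

1. *If $\kappa<\infty$ and $\delta_j\ge-\tau_j$ on $\Lambda$, then $W(A')\le\kappa W(A)+a^{-1}\sum_{j\in\Lambda}\tau_j$.*
2. *If $\kappa<\infty$ and $\delta_j\le\tau_j$ on $\Lambda$, then $W(A)\le\kappa W(A')+a^{-1}\sum_{j\in\Lambda}\tau_j$.*
3. *For any $\kappa$, if $W(A)=0$ and $\delta_j\ge0$ on $\Lambda$, then $W(A')=0$.*

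*Moreover, every inverted edge $i\to j$ satisfies $w_{ij}\le W(\mathrm{an}_j)$.*

*Proof.* For $j\in\Lambda$, put $C_j=\mathrm{pr}_j\cap A'$ and

$$L_j=H(j\mid C_j)-H(j\mid A'-j),\qquad R_j=H(j\mid C_j)-H(j\mid\mathrm{pr}_j).$$

Both are nonnegative. The set $A'-j$ contains $\mathrm{pa}_j$ and no descendant of $j$. By (F2), $H(j\mid A'-j)=H(j\mid\mathrm{pa}_j)$ and $\phi(j\mid A'-j)=h_j$.

The factorization gives $H(X_{A'})-H(X_A)=\sum_{j\in\Lambda}H(j\mid\mathrm{pa}_j)$. Hence

$$W(A)-\sum_{j\in\Lambda}L_j=W(A')-\sum_{j\in\Lambda}R_j\ge0.\tag{5}$$

The inequality holds because the $R_j$ are among the brackets of $W(A')$ in (4). Also

$$\delta_j=\big[\phi(j\mid C_j)-\phi(j\mid A'-j)\big]-\big[\phi(j\mid C_j)-\phi(j\mid\mathrm{pr}_j)\big].\tag{6}$$

When $\kappa<\infty$, applying (1) to each bracket gives $aL_j-bR_j\le\delta_j\le bL_j-aR_j$.

In case 1 this yields $R_j\le\kappa L_j+\tau_j/a$. By (5),

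$$W(A')\le W(A)+(\kappa-1)\sum_j L_j+\frac1a\sum_j\tau_j\le\kappa W(A)+\frac1a\sum_j\tau_j.$$

In case 2 it yields $L_j\le\kappa R_j+\tau_j/a$. The same calculation applies with the two sides of (5) exchanged.

In case 3, (5) forces $L_j=0$, so the first bracket of (6) vanishes by (F1). Since $\delta_j\ge0$, the second bracket vanishes too. Then $R_j=0$ by (F1), and $W(A')=0$ by (5).

For the last claim, take $A=\mathrm{an}_j$ and $\Lambda=\{j\}$. If $i\to j$ is inverted, then $C_j\subseteq\mathrm{an}_j-i$. Therefore $w_{ij}\le L_j\le W(A)$. ∎

**Lemma 2 (Propagation).** *Suppose the order inverts $i\to j$.*

*(a) If $\delta_u\ge-\tau_u$ with $\tau_u\geq 0$ for all $u\in\mathrm{an}_j$, then $w_{ij}\le a^{-1}\sum_{u\in\mathrm{an}_j}\kappa^{\ell(u,j)-1}\tau_u$. For $\kappa=\infty$, the convention of (2) applies.*

*(b) If $\kappa<\infty$ and $\delta_u\le\tau$ with $\tau\geq0$ for all $u$, then $w_{ij}\le a^{-1}\tau d\,\kappa^{d-|\mathrm{an}_j|}$.*

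*Proof.* By Lemma 1 it suffices to bound $W(\mathrm{an}_j)$.

For (a), let $A_t=\{u\in\mathrm{an}_j:\ell(u,j)\ge t\}$. Every parent of a node of $A_t$ lies in $A_{t+1}$. Also $A_1=\mathrm{an}_j$ and $A_d=\emptyset$. Apply case 1 of Lemma 1, or case 3 if $\kappa=\infty$, to each pair $A_{t+1}\subseteq A_t$.

For (b), enlarge $\mathrm{an}_j$ to $[d]$ one node at a time in topological order. Apply case 2 at each step and use $W([d])=0$. ∎

**Proof of Theorem 1.** Put $\tau_u=\gamma_u+2\varepsilon$, and fix a topological order of $\mathbf G$. We show by induction on the steps of the algorithm that, whenever $u$ is removed from the current set $S$,

$$\phi(u\mid S-u)\ge h_u-\tau_u.\tag{7}$$

Assume (7) for all earlier removals. Form an auxiliary order by listing $S$ in topological order, followed by the list built so far. In this order, nodes of $S$ have $\delta_i\ge0$ by (F2). Removed nodes have $\delta_i\ge-\tau_i$ by induction. By Lemma 2(a), the auxiliary order inverts no edge of $\mathbf E^\circ$. Since $S$ is an initial segment of it, $S$ is closed under taking parents along $\mathbf E^\circ$.

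Let $u$ be the node removed now. Let $v$ be the topologically last element of $S\cap(\{u\}\cup\mathrm{de}_u)$. Then $S$ contains no descendant of $v$, so

$$\phi(u\mid S-u)\ge\phi(v\mid S-v)-2\varepsilon\ge h_v-2\varepsilon.$$

If $v=u$, this proves (7). Otherwise $D_{uv}\subseteq S$, and (F1) gives $\phi(u\mid D_{uv}-u)\ge h_v-2\varepsilon$. So $(u,v)$ is not compensated, and $h_v\ge h_u-\gamma_u$. Again (7) follows.

Thus the output order has $\delta_u\ge-\tau_u$ for every $u$. By Lemma 2(a), each edge it inverts has $w_{ij}\le B_j$. ∎

### A.2 Proof for Theorem 2

#### Upper bound

There is nothing to prove if $\kappa=\infty$, so assume $\kappa<\infty$. Hats denote values computed from the empirical distribution. The next lemma uses a standard continuity argument in the style of [17].

**Lemma 3 (Estimation).** *Let $d\geq2$ and $0<\varepsilon\le1/2$. With $N\ge C_{\phi,n,k}\,\varepsilon^{-2}\log^2(1/\varepsilon)\log d$ samples, with probability at least $2/3$, all $\hat\phi(i\mid S)$ and $\hat H(i\mid S)$ with $|S|\le k$ are within $\varepsilon$ of their true values.*

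*Proof.* Two laws of $(X_i,X_S)$ at total variation distance $t$ can be written as $(1-t)\mu+t\nu$ and $(1-t)\mu+t\nu'$. By (1), conditioning additionally on the mixture component changes $\phi(i\mid S)$ by an amount in $[-bH_2(t),0]$. After this conditioning, the two values differ by at most $t(\max\phi-\min\phi)$. So the original values differ by $O(t\log(e/t))$. The same holds for $H$.

By Hoeffding's inequality and a union bound over at most $(nd)^{k+1}$ cells, all marginals on at most $k+1$ variables have $t\le C_{n,k}\sqrt{\log d/N}$ with probability at least $2/3$. ∎

The estimator searches over all orders and all sets $Q_j\subseteq\mathrm{pr}_j$ with $|Q_j|\le k$ that satisfy

$$\hat\phi(i\mid Q_i)\le\hat\phi(j\mid Q_j)+2\varepsilon\quad\text{whenever }i\in\mathrm{pr}_j.$$

It returns the order $\pi$ of a feasible choice that minimizes $\sum_j\hat H(j\mid Q_j)$.

Work on the event of Lemma 3. By Condition 3, there is a topological order $\pi^*$ along which $h$ is non-decreasing. Together with the true parent sets, it is feasible. Hence, for the returned choice,

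$$\sum_jH(j\mid Q_j)\le H(X)+2d\varepsilon=\sum_jH(j\mid\mathrm{pr}_j)+2d\varepsilon.$$

Put $g_j=\phi(j\mid\mathrm{pr}_j)$. By (1), $0\le\phi(j\mid Q_j)-g_j\le2bd\varepsilon$. Feasibility then gives $g_i\le g_j+\tau$ whenever $i$ precedes $j$ in $\pi$, where $\tau=(4+2bd)\varepsilon$.

We claim that $|g_j-h_j|\le\tau$ for every $j$.

- Take the initial segment of $\pi^*$ ending at $j$, and let $u$ be its last element in $\pi$. Every $\pi^*$-predecessor of $u$ is a $\pi$-predecessor of $u$, so $g_u\le h_u$. Hence $g_j\le g_u+\tau\le h_u+\tau\le h_j+\tau$.
- Take the initial segment of $\pi$ ending at $j$, and let $u$ be its last element in $\pi^*$. Every $\pi$-predecessor of $u$ is a $\pi^*$-predecessor of $u$, so $h_u\le g_u$. Hence $h_j\le h_u\le g_u\le g_j+\tau$.

Both parts of Lemma 2 now apply. Since $\ell(u,j)\le|\mathrm{an}_j|$, every inverted edge satisfies

$$w_{ij}\le a^{-1}\tau d\,\kappa^{\min(|\mathrm{an}_j|,\;d-|\mathrm{an}_j|)}\le a^{-1}\tau d\,\kappa^{d/2}.$$

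This is below $w$ when $\varepsilon=c\,w\,d^{-2}\kappa^{-d/2}$ with $c$ small. For fixed $w$, Lemma 3 gives $N_\phi(d,w)\le\kappa^d\,\mathrm{poly}(d)$.

#### Lower bound

If $\kappa=1$, we need only $N_\phi\ge1$. Take a nearly deterministic root, a dependent and nearly uniform child, and isolated nodes. Let $w_0$ be the strength of the edge. Exchanging its endpoints gives a second admissible model, so zero samples do not suffice.

Now assume $\kappa>1$. For a pair $(Y,Y')$, define the two gains

$$f=\phi(Y)-\phi(Y\mid Y'),\qquad F=\phi(Y')-\phi(Y'\mid Y).$$

**Lemma 4 (Asymmetric pairs).** *For every $1<\lambda<\kappa$, there is a continuous family $(M_t)_{t\in[0,1]}$ of strictly positive laws on $[n]^2$ such that $F\ge\lambda f$ for all $t$, and $Y,Y'$ are independent exactly when $t=0$.*

*Proof.* Let $\psi$ be continuous on the simplex and not concave. Then on some segment in the interior, $\psi$ minus its chord takes a negative value. Let $q$ minimize this difference, and let $v\ne0$ be a vector with $q\pm v$ on the segment. Since the chord is affine,

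$$\mathbb E\,\psi(q+\xi v)\ge\psi(q)\quad\text{for every mean-zero random }\xi\in[-1,1].\tag{8}$$

Choose $a'>a$ with $\lambda a'<b$. Neither $\phi-a'H$ nor $\lambda a'H-\phi$ is concave. Let $(q,v)$ and $(q',v')$ satisfy (8) for these two functions respectively. For a small $c>0$, set

$$M_t(y,y')=q(y)q'(y')+ct\,v(y)v'(y').$$

The entries of $v$ and of $v'$ sum to zero, so the marginals are $q$ and $q'$. The law of $Y$ given $Y'$ is $q+\xi v$, where $\xi=ct\,v'(Y')/q'(Y')$ has mean zero and lies in $[-1,1]$. So (8) gives $f\le a'I(Y;Y')$. In the same way, $F\ge\lambda a'I(Y;Y')$. ∎

**Step 1: a sequence of pairs.** Fix $\lambda_0\in(1,\kappa)$, and let $M^{(1)}$ be the member $t=1$ of its family. Let $\lambda\in(1,\kappa)$ be arbitrary. Write $f_s,F_s$ for the gains of $M^{(s)}$. By the intermediate value theorem, we can choose $M^{(s+1)}$ recursively so that

$$F_{s+1}=f_s.\tag{9}$$

We take it from the $\lambda$-family if $f_s$ is at most the value of $F$ at $t=1$ in that family, and from the $\lambda_0$-family otherwise. All gains are positive by (F1). Each step divides $f_s$ by at least $\lambda_0$ or $\lambda$, according to the family used. So eventually only the $\lambda$-family is used, and $f_s\le C_\lambda\lambda^{-s}$.

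**Step 2: the networks.** Let $m=\lfloor(d-3)/2\rfloor$. The nodes are two roots $Z_1,Z_2$, a path $X_{-m},\dots,X_m$, and at most one isolated uniform node. For $1\le s\le m$, assign the law $M^{(s)}$ to the two links $(X_s,X_{s-1})$ and $(X_{-s},X_{-s+1})$, with the outer node in the role of $Y$. Colour the $2m$ links alternately red and blue along the path.

Let $e(\theta)=(1-\theta)(\frac1n,\dots,\frac1n)+\theta(1,0,\dots,0)$. The roots are independent with law $e(\theta_Z)$, where $\theta_Z<1$. Put $\rho=\Pr(Z_1<Z_2)>0$. Given the roots, generate the path as follows.

- If $Z_1<Z_2$, draw the red links independently from their assigned laws.
- If $Z_1>Z_2$, do the same with the blue links.
- If $Z_1=Z_2$, draw the $X_s$ independently from laws $e(\theta_s)$.

In the first two cases, the unmatched end node is independent and uniform.

In every case the conditional law is a Markov chain in both directions. So the joint law factorizes over two DAGs, $\mathbf G^\to$ and $\mathbf G^\leftarrow$. They direct the path in opposite ways, and both make $Z_1,Z_2$ parents of every path node. Their in-degrees are at most three.

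Condition 1 holds by construction. Condition 2 holds because each root affects the law of the path, and each link is dependent when its colour is active.

**Step 3: equalizing randomness.** Let $\chi(\theta)=\phi(e(\theta))$. In either DAG,

$$h_s=(1-2\rho)\chi(\theta_s)+\rho\,c_s.$$

Here $c_s$ is the sum, over the red and blue cases, of the randomness of $X_s$ given its path parent, if it has one. Thus $|c_s|\le2\max|\phi|$.

The value $c_s$ equals the sum of the two marginal randomness values minus the gain from the parent link. For $0<|s|<m$, the two possible parent links give gains $f_{|s|}$ and $F_{|s|+1}$, which agree by (9). For $s=0$, both give $F_1$. So $c_s$ is the same in both DAGs, except at $s=\pm m$, where it differs by $f_m$.

The function $\chi$ is concave and strictly decreasing, since $\phi$ has its unique maximum at the uniform law. Hence its inverse is Lipschitz on $\chi([1/3,2/3])$. Put $h=\chi(1/2)$. Choose $\theta_Z>1/2$, depending only on $\phi$, so close to $1$ that

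$$\frac{h-\rho c}{1-2\rho}\in\chi([1/3,2/3])\quad\text{whenever }|c|\le2\max|\phi|.$$

For each DAG we can then choose $\theta_s\in[1/3,2/3]$ so that $h_s=h$ for all $s$. Since $\chi(\theta_Z)<h$, Condition 3 holds. Call the resulting laws $P^\to$ and $P^\leftarrow$.

**Step 4: testing.** The two laws differ only in $\theta_{\pm m}$, and by $O(f_m)$. The entries of $e(\theta_{\pm m})$ are at least $1/(3n)$. Therefore

$$\mathrm{KL}(P^\to\|P^\leftarrow)=O(f_m^2)=O(\lambda^{-2m}).$$

The edge between $X_0$ and $X_1$ has opposite directions in the two models. In both, its strength is $w_0:=\rho\,I_{M^{(1)}}(Y;Y')$, which depends on neither $d$ nor $\lambda$.

For $w\le w_0$, a successful estimator forces the two $N$-sample laws to be at total variation distance at least $1/3$. Pinsker's inequality gives $N\cdot\mathrm{KL}(P^\to\|P^\leftarrow)\ge2/9$. Hence $N_\phi(d,w)\ge c_\lambda\lambda^d$. Letting $\lambda\uparrow\kappa$ completes the proof. ∎

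**Sharpness of the base in (2).** Run Algorithm 1 on $P^\to$. The node $X_{-m}$ has score $h-\rho f_m$, and no score exceeds $h$. So an error $\varepsilon=O(\lambda^{-m})$ allows it to be removed first. By Step 3, the leftmost remaining path node then has the maximal score $h$ at each step up to $X_{m-1}$. A run can therefore invert the edge $X_0\to X_1$, of strength $w_0$. A version of (2) with a base smaller than $\lambda$ would bound this strength by $o(1)$.

### A.3 Proof for Theorem 3

#### Part (a)

We use a root-first subset search, as in [6]. Start with $S=\emptyset$. Repeatedly choose $j\notin S$ and $Q\subseteq S$ with $|Q|\le k$ to minimize $\hat H(j\mid Q)$, and append $j$ to $S$. This takes polynomial time for fixed $n$ and $k$.

Work on the event of Lemma 3 with $\varepsilon=w/(3d)$. When $(j,Q)$ is chosen, let $u$ be a topologically first element of $(\mathrm{an}_j\cup\{j\})\setminus S$. Then $\mathrm{pa}_u\subseteq S$, whether or not $S$ is ancestral. By the choice of $(j,Q)$ and Condition 3,

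$$H(j\mid\mathrm{pr}_j)\le H(j\mid Q)\le h_u+2\varepsilon\le h_j+2\varepsilon.$$

Lemma 2(b), with $a=\kappa=1$, bounds the strength of every inverted edge by $2\varepsilon d<w$. ∎

#### Part (b)

**Step 1: networks from weighted graphs.** We use a pairwise independent network [18] with one extra bit per node. Take an undirected graph of maximum degree at most $k$, with edge weights in $(0,\log2)$. Each node holds $k+1$ bits.

For each edge, reserve one bit at each endpoint. These two bits are uniform, and their mutual information equals the weight of the edge. The last bit of node $v$, its *free bit*, is Bernoulli$(\theta_v)$. Unused bits are uniform. All pairs and all remaining bits are independent.

This law is strictly positive and factorizes over every acyclic orientation of the graph. For any such orientation, edge strengths equal weights, Condition 2 holds, and

$$h_v=k\log2+H_2(\theta_v)-\mathrm{in}(v),$$

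where $\mathrm{in}(v)$ is the total weight entering $v$. Suppose $\mathrm{in}(v)\le1/4$ for all $v$. Choose $\theta_v<1/2$ with $H_2(\theta_v)=1/4+\mathrm{in}(v)$. Then all $h_v$ equal a common value $h$, so Condition 3 holds.

The orientation now affects the data only through the free bits. Each $\theta_v$ is a Lipschitz function of $\mathrm{in}(v)$ and is bounded away from $0$ and $1$.

*The equality case of Theorem 1.* Take the chain $1\to\dots\to d$ with weight $2\varepsilon u$ on $u\to u+1$, where $0<2\varepsilon d\le1/4$. After $1,\dots,u-1$ have been removed, node $u<d$ has score $h-2\varepsilon$, and no score exceeds $h$. So a run may invert every edge, and $w_{u,u+1}=2\varepsilon u=B_{u+1}$.

**Step 2: wires and bundles.** Let $M=4r+2$. A *wire* is a path with two end edges, $M^2$ inner edges, and a base direction. The end edges follow the base direction, while inner edges may be reversed. The wire is *broken* if at least one inner edge is reversed. A broken wire is not a directed path in either direction.

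A *bundle* consists of wires indexed by $l=0,\dots,M/2$ with a common base direction. We generate it by a device of Minsky and Papert [19]. Draw $J\sim\mathrm{Binomial}(M,1/2)$, conditioned to be odd or conditioned to be even. Independently for each $l$, reverse a uniformly random set of $(J-2l)^2$ inner edges of wire $l$. An odd bundle has no unbroken wire. An even bundle has exactly one.

The directions of any $2r$ edges have the same joint law in odd and even bundles. To see this, condition on $J$. The probability that $q$ specified inner edges of wire $l$ are all reversed is $\binom{(J-2l)^2}{q}/\binom{M^2}{q}$, a polynomial in $J$ of degree $2q$. So for any set of at most $2r$ edges, the probability that all are reversed is a polynomial $P(J)$ of degree at most $4r<M$. Such a polynomial satisfies $\sum_J(-1)^J\binom MJP(J)=0$, so its odd and even averages agree. Inclusion–exclusion gives the claim.

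**Step 3: a gadget.** Join two nodes $u$ and $v$ by $M+1$ internally disjoint wire slots. They contain $K=(M+1)(M^2+1)$ interior nodes in total. Define two random orientations.

- In state $+$, take an odd bundle pointing to $u$. Take an independent even bundle pointing to $v$, and discard its unbroken wire. Assign the resulting $M+1$ wires to the slots uniformly at random.
- In state $-$, do the same with $u$ and $v$ exchanged.

All wires are broken in both states. In state $+$, node $u$ receives $M/2+1$ edges and $v$ receives $M/2$. In state $-$, these counts are exchanged.

We claim that the in-degrees of any $r$ interior nodes have the same joint law in both states. They depend on at most $2r$ edges. Condition on the slot assignment and on the even bundle. By Step 2, replacing the odd bundle with a complete, independent even bundle does not change their law.

After this replacement, both states consist of the broken wires of two independent even bundles, one in each direction, and one unbroken wire, placed in uniformly random slots. Only the direction of the unbroken wire differs. Its interior nodes have in-degree one in either direction, which proves the claim.

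**Step 4: the network.** Let $m=\lfloor d/(K+2)\rfloor$ and $\eta=w/m$. Form a path $u_1,\dots,u_m,v_m,\dots,v_1$, called the spine. Give the edges $u_su_{s+1}$ and $v_sv_{s+1}$ weight $s\eta$. Give the middle edge $u_mv_m$ weight $m\eta=w$. Join each $u_s$ to $v_s$ by a gadget whose edges have weight $\eta$. Add isolated nodes to reach $d$ nodes. The maximum degree is at most $k=M+3$, and we take $n=2^{k+1}$.

Under hypothesis $+$, direct the spine from $u_1$ to $v_1$ and draw the gadgets independently in state $+$. Under hypothesis $-$, reverse the spine and use state $-$. Every cycle of the underlying graph traverses a whole wire, so all these orientations are acyclic.

Under both hypotheses,

$$\mathrm{in}(u_s)=\mathrm{in}(v_s)=(s+M/2)\eta.$$

All incoming weights are at most $(M/2+1)w\le1/4$. By Step 1, each hypothesis is therefore a prior on admissible networks. The middle edge has strength $w$ and opposite directions under the two priors.

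**Step 5: testing.** Only the free bits of interior nodes carry information about the hypothesis. Let $\nu_x$ be the law of the $N$ observed free bits at an interior node of in-degree $x\in\{0,1,2\}$. By Pinsker's inequality, these three laws are within total variation distance $O(\eta\sqrt N)$ of each other. Their pointwise minimum thus has mass $1-\zeta$ with $\zeta=O(\eta\sqrt N)$. We can write

$$\nu_x=(1-\zeta)\nu+\zeta\nu'_x,$$

with $\nu$ not depending on $x$.

So the data can be generated by marking each interior node independently with probability $\zeta$, and consulting the in-degrees of marked nodes only. If every gadget has at most $r$ marks, Step 3 shows that the two hypotheses give the same conditional law of the data. Their total variation distance is therefore at most $m(K\zeta)^{r+1}$.

A successful estimator requires this distance to be at least $1/3$. Hence

$$N\ge c_r\,\eta^{-2}m^{-2/(r+1)}=c_r\,\frac{m^{2-2/(r+1)}}{w^2}.$$

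Since $K$ depends only on $r$, this proves part (b). ∎

## B Related Work

**Ordering by residual uncertainty.** Leaf-first and root-first searches based on conditional variances appear in [5, 6], and Park [9] gives conditions that allow unequal variances. Later criteria use Bregman information [10], entropy [2, 3], conditional risk [4], covariance operators [11] and Fisher information [12]. These analyses show that every selection is correct under a suitable separation. To our knowledge, they do not bound the damage caused by an incorrect selection.

**Weak edges and lower bounds.** Faithfulness alone does not permit uniformly consistent causal inference [13]. Spirtes and Zhang [14] allow weak edges under a quantitative form of triangle faithfulness. Ghoshal and Honorio [15] give lower bounds for recovering an entire network. Our lower bounds concern the direction of one strong edge within an identifiable class.

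**Characterizations of entropy.** Jiao et al. [16] single out logarithmic loss, on alphabets of size at least three, through a data processing property of the gain $\phi(Y)-\phi(Y\mid Y')$. Lemma 4 concerns the symmetry of the same gain and is close in spirit. Theorem 2 turns a failure of that symmetry into an exact statistical rate, including for binary variables.
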